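# Learning When Latent Events Start and End: Tight Sample Complexity for Network Message Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satpathi, Deb, Srikant and Yan model a network message log as a sequence of episodes, each a mixture of latent events, with one event starting or ending at each change point. They show that $O(M^{1+c})$ messages locate the change points, where $M$ is the number of message types and $c>0$ is arbitrary. We determine how many messages are needed to find the start and finish times of the events themselves. We assume that messages are independent, that episode lengths and nonzero event weights are at least small fixed fractions, and that timestamps are arbitrary. Suppose that at most $s$ events are in progress when the log begins, and that each event puts probability at most $\omega\le 1/2$ on types that it shares with other events. For fixed $s$, with $r=\max(1,2s-2)$, the minimax sample complexity is

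$$\Theta\left(M^{\frac{2r}{2r+1}}+\frac{\omega^{1/r}M}{\log\big(2+\omega^2M^{\frac{2r}{2r+1}}\big)}\right),$$

uniformly in $\omega$. Without overlap, the exponents for $s=1,2,3,\dots$ are $2/3,\ 4/5,\ 8/9,\dots$. With any fixed positive overlap the answer is $\Theta(M/\log M)$. The lower bound holds even when the change points are given.

## I. Introduction

An operator reading the message log of a large network wants to know when each fault began and when it was cleared. The CD-LDA method of Satpathi et al. [1] answers this in two steps. It cuts the log into episodes at the points where the message distribution changes, and then fits a topic model to the episodes. Only the first step is analyzed in [1], on the grounds that it governs the performance of the whole method. For fixed accuracy, the resulting sample complexity is $O(M^{1+c})$.

We ask how far this dependence on $M$ can be improved. For the change points alone, a routine use of closeness testing gives $O(M^{2/3})$. But a change point does not reveal whether an event started or ended there, nor which event it was. These questions turn out to be much more expensive.

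**Motivating Example:** Consider two episodes of equal length and about $M$ rare message types. For each type, let $y$ be the chance that one of its occurrences falls in the second episode. Here are two explanations of the change.

- *An event started.* A quarter of the types belong to the new event and have $y=1$. The others belong to a continuing event and have $y=1/3$.
- *An event ended.* A quarter of the types have $y=0$, and the others have $y=2/3$.

In both cases $y$ has mean $1/2$ and second moment $1/3$. So only types that occur at least three times are informative, and $n$ messages contain about $n^3/M^2$ of them. A background event with frequent messages adds fluctuations of order $\sqrt n$ to these counts. This suggests that $n$ must be of order $M^{4/5}$, which Theorem 2 confirms.

### A. Contributions

We call the collection of activity periods of the events the *timeline*. Put

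$$r=\max(1,2s-2),\qquad N_0=M^{\frac{2r}{2r+1}},\qquad N=N_0+\frac{\omega^{1/r}M}{\log(2+\omega^2N_0)}. \tag{1}$$

Under the assumptions of Section II, we prove the following.

- *Lower bound:* Recovering the timeline takes $\Omega(N)$ messages, even with known change points (Theorem 2). For $s\ge2$, this is already the cost of telling a start from an end at a single change point.
- *Matching algorithm:* $O(N)$ messages suffice to find the change points and the whole timeline (Theorem 1). Events may recur.
- *What sets the exponent:* Only the events in progress at the beginning of the log matter. Any fixed number of events may start later and run simultaneously, and this changes only the constant.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| $\omega\le N_0^{-1/2}$ | $M^{2/3}$ | $M^{4/5}$ | $M^{8/9}$ | $M^{12/13}$ |
| $\omega\ge N_0^{-1/2+c}$ | $\omega M/\log M$ | $\omega^{1/2}M/\log M$ | $\omega^{1/4}M/\log M$ | $\omega^{1/6}M/\log M$ |

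*Table I: Order of the sample complexity, for any fixed $c>0$.*

**Remark 1.** As in [1], each episode has its own event weights and its own inter-arrival distribution. Our lower bound uses this freedom. If every event had a constant message rate, the total rate would reveal whether an event had started or ended.

### B. Context and Related Work

**Distribution testing:** Testing whether two unknown distributions are equal takes $\Theta(M^{2/3})$ samples [2], [3], and estimating their distance takes $\Theta(M/\log M)$ [4], [5]. Canonne et al. [6] interpolate between these problems. For tolerance $\omega$ and fixed separation, they prove the bounds $\Omega(M^{2/3}+\omega M/\log M)$ and $O(M^{2/3}+\omega M)$. Their problem differs from ours, but the case $s=1$ of (1) has this shape. The exponents $6/7$ and $7/8$ appear in conditional independence testing [7].

**Topic models:** Our bound on overlap is a quantitative form of the anchor-word condition [8]. Klopp et al. [9] estimate the topic weights of documents using anchor documents and conditions on singular values. Neither is available here, and there can be more events than episodes.

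**Mixtures from grouped samples:** A mixture of $E$ distributions is identified by groups of $2E-1$ draws, and in general by no fewer [10], [11]. We treat the occurrences of one message type as a group, and their episode labels as the draws. Lemma 2 shows that groups of size $\max(2,2s-1)$ determine the timeline, however large $E$ is. It also allows mixture weights of very different magnitudes.

**Techniques we borrow:** Hiding rare symbols behind frequent ones is a device from [3], also used in [7]. Estimators built from Chebyshev polynomials, and the duality between polynomial approximation and moment matching, are used as in [4], [12].

## II. Problem Statement and Preliminaries

**Model:** The log consists of $n$ independent messages with types in $\{1,\dots,M\}$, where $M\ge2$. It is divided by $k$ change points into episodes $0,\dots,k$. Event $e$ has a signature $p^{(e)}$, which is a distribution on types. Messages in episode $j$ have distribution

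$$P_j=\sum_e\theta_{ej}\,p^{(e)},\qquad \theta_{ej}\ge0,\quad\sum_e\theta_{ej}=1.$$

Event $e$ is active in the nonempty set of episodes $A_e=\{j:\theta_{ej}>0\}$. A type is *private* to $e$ if only $e$ can generate it, and *shared* if several events can. We assume:

- **(A1)** Every episode has at least $\alpha n$ messages, and every nonzero $\theta_{ej}$ is at least $\eta$.
- **(A2)** At each change point, exactly one event starts or ends.
- **(A3)** At most $s$ events are active in episode $0$.
- **(A4)** Each $p^{(e)}$ gives probability at most $\omega$ to the shared types.

Our algorithm ignores timestamps, and in the lower bound they are equally spaced.

**Problem Statement:** The *timeline* is the collection of the sets $A_e$ other than $\{0,\dots,k\}$. Events that are always active have no start or finish time in the log, and we do not count them.

**Definition 1.** An algorithm is *correct* if it outputs $k$, every change point to within $\epsilon n$ positions, and the exact timeline.

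**Notations:** We write $d=r+1$, so $d=2$ if $s=1$ and $d=2s-1$ otherwise. The norm $\|\cdot\|$ on vectors and tensors is Euclidean. Positive constants $c,C$ may change from line to line. They may depend on $s,\alpha,\eta,\epsilon$, but never on $n,M,\omega$. Note that $k+1\le1/\alpha$ and that there are at most $s+k$ events.

**Known results:** We use three facts. In the first two, $P,Q$ are unknown distributions on $M$ points, and $\Delta,\beta>0$ are fixed.

- **(F1)** [2, Theorem 1] With $O(M^{2/3})$ samples from each, one can distinguish $P=Q$ from $\mathrm{TV}(P,Q)\ge\Delta$ with error probability at most $\beta$.
- **(F2)** [4], [5] With $O(M/\log M)$ samples from each, one can estimate $\mathrm{TV}(P,Q)$ to within $\Delta$ with error probability at most $\beta$.
- **(F3)** (Bernstein) If a polynomial $q$ of degree at most $L$ satisfies $|q|\le1$ on $[0,1]$, then $|q(y)|\le\exp(2L\sqrt{|y|})$ for all complex $y$.

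For (F3), note that $q(\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $2L$ that is bounded by $1$ on the real line. It is therefore bounded by $e^{2L|\operatorname{Im}\vartheta|}$ everywhere, and $|\operatorname{Im}\vartheta|\le|\sin\vartheta|$.

## III. Algorithm CD-Moments

The algorithm knows $M,s,\omega,\alpha,\eta,\epsilon$. It first finds the episodes. It then reads the timeline from the way repeated messages are spread over them.

### A. Change-point Detection

Cut the log into blocks of $b=\lfloor\min(\alpha,\epsilon)n/40\rfloor$ messages. Using only odd-numbered messages, apply (F1) with $\Delta=\eta/2$ to blocks $i-1$ and $i+1$, and flag block $i$ if the test finds a difference. Report the first position of each maximal run of flagged blocks as a change point. The even-numbered messages in the stretches before, between and after the runs are kept as samples of the episodes.

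### B. Recovering the Timeline

**Small overlap:** Put $m=\alpha n/6$ and take an independent $\mathrm{Poi}(m)$ number of samples from each episode. Let $Y_x$ be the total count of type $x$. If $Y_x\ge d$, let $U_x$ be the tensor whose entry $(j_1,\dots,j_d)$ is the probability that $d$ occurrences of $x$, drawn without replacement, come from episodes $j_1,\dots,j_d$. Otherwise put $U_x=0$. Our statistic is

$$\widehat T=\sum_x h(Y_x)\,U_x,$$

where the function $h$ amplifies rare types.

**Lemma 1.** *There are $c,C_0>0$, depending only on $r$, with the following property. For every integer $L\ge2$ there is a function $h$ on the nonnegative integers such that $h(y)=0$ for $y<d$, $|h(y)-y|\le e^{C_0L}$ for all $y$, and $g(\lambda)=\mathbb E\,h(\mathrm{Poi}(\lambda))$ satisfies*

$$c\lambda\min(1,L\lambda)^r\le g(\lambda)\le2^r\lambda\qquad(\lambda\ge0).$$

We use $L=\max\{2,\lfloor\log(2+\omega^2N_0)/(2C_0)\rfloor\}$.

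A *profile* is a vector with entries indexed by $0,\dots,k$, all in $\{0\}\cup[\eta,1/\eta]$, whose first nonzero entry is $1$. A *configuration* is a family of profiles $u_e$ with weights $W_e>0$, whose supports satisfy (A2) and (A3) when viewed as activity sets. Its *tensor* is $\sum_eW_eu_e^{\otimes d}$. We fit a configuration to $\widehat T$, requiring all weights to be at least

$$W_*=c_1n\min(1,Ln/M)^r.$$

This fit involves a bounded number of variables.

**Large overlap:** For episodes $a,b,j$, define

$$J(a;b,j)=\tfrac12\sum_x\big(\eta P_a(x)-P_b(x)-P_j(x)\big)_+.$$

We show below that the set of triples with $J=0$ determines the timeline.

> **Algorithm 1: CD-Moments**
>
> 1. Find the change points and the episode samples as in Section III-A.
> 2. If $\omega\le\omega_0$, find the configuration with weights at least $W_*$ whose tensor is closest to $\widehat T$, and return its timeline.
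> 3. If $\omega>\omega_0$, use (F2) to decide which $J(a;b,j)$ vanish, and return the corresponding timeline.

The positive constants $c_1$ and $\omega_0$ are fixed in the proof.

### C. Analysis of CD-Moments

**Theorem 1.** *For every $s\ge1$ and $\alpha,\eta,\epsilon\in(0,1)$ there is a constant $D$ with the following property. If $\omega\in[0,1/2]$ and $n\ge DN$, then Algorithm 1 is correct with probability at least $0.9$ on every log satisfying (A1)–(A4).*

**Remark 2.** The main ingredient is Lemma 2 below. Lemmas 1 and 2 are proved in Appendices A and B.

*Proof.* The private types of the event that starts or ends at change point $j$ show that $\mathrm{TV}(P_{j-1},P_j)\ge\eta/2$. There are boundedly many tests and $N\ge M^{2/3}$. So for large $D$, with probability at least $0.99$, both of the following hold:

- every block containing a change point is flagged;
- block $i$ is not flagged if blocks $i-1,i,i+1$ contain no change point.

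There is then exactly one run for each change point. It contains the change point and begins within $2b<\epsilon n$ of it. Each episode retains at least $\alpha n/3$ even-numbered messages. Given the odd-numbered messages, these are independent samples from the $P_j$.

**Case 1: $\omega\le\omega_0$.** With probability at least $0.99$ there are enough samples for the Poisson draws. We may therefore analyze independent counts with laws $\mathrm{Poi}(mP_j(x))$. For each type that can occur, put

$$\lambda_x=m\sum_jP_j(x),\qquad v_x=\big(mP_j(x)/\lambda_x\big)_{j=0}^k.$$

Then $Y_x\sim\mathrm{Poi}(\lambda_x)$. Given $Y_x$, the episode labels of the occurrences, taken in random order, are i.i.d. with law $v_x$. So given $Y_x=y\ge d$, the tensor $U_x$ has mean $v_x^{\otimes d}$. Each of its entries is a U-statistic with a kernel in $[0,1]$, and has variance at most $d/y$ [13]. In particular,

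$$\mathbb E\widehat T=\sum_xg(\lambda_x)v_x^{\otimes d}.$$

Let $U$ and $u$ be corresponding entries of $U_x$ and $v_x^{\otimes d}$. Dropping the subscript $x$,

$$h(Y)U-\lambda u=(Y-\lambda)u+Y(U-u)+(h(Y)-Y)U.$$

The three terms have second moments at most $\lambda$, $d\lambda$ and $e^{2C_0L}\lambda$. Since $\sum_x\lambda_x\le n$, Chebyshev's inequality gives

$$\|\widehat T-\mathbb E\widehat T\|\le Ce^{C_0L}\sqrt n$$

with probability at least $0.95$.

The shared types have $\sum\lambda_x\le\omega n$, so their contribution to $\mathbb E\widehat T$ has norm at most $2^r\omega n$.

For a type private to $e$, we have $v_x=u_e/\|u_e\|_1$, where $u_e$ is the profile proportional to $(\theta_{ej})_j$. These types have $\sum\lambda_x\ge m\eta/2$, and those with $\lambda_x<m\eta/(4M)$ account for at most $m\eta/4$ of this sum. By Lemma 1, the private types of $e$ thus contribute $W_eu_e^{\otimes d}$ with $W_e\ge W_*$, for a suitable $c_1$.

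We have found a configuration with the true timeline and weights at least $W_*$. Call its tensor $T$. Our choice of $L$ gives $e^{C_0L}\le C(1+\omega\sqrt{N_0})$, and $n\ge N_0$. Hence

$$\|\widehat T-T\|\le C(\omega n+\sqrt n). \tag{2}$$

The fitted tensor is within twice this distance of $T$.

**Lemma 2.** *There is $c>0$ with the following property. If two configurations on the same episodes have different timelines, and all their weights are at least $W$, then their tensors are at distance at least $cW$.*

We have $(N_0/M)^r=N_0^{-1/2}\ge n^{-1/2}$ and $L\ge c\log(2+\omega^2N_0)$. So $n\ge DN$ implies

$$(Ln/M)^r\ge cD^r(\omega+n^{-1/2}).$$

The right side of (2) is therefore at most $CW_*\max(\omega+n^{-1/2},D^{-r})$. For small $\omega_0$ and large $D$, Lemma 2 forces the fitted timeline to be the true one.

**Case 2: $\omega>\omega_0$.** Now $N\ge cM/\log M$. If every event active in episode $a$ is active in $b$ or $j$, then $P_b+P_j\ge\eta P_a$ and $J(a;b,j)=0$. Otherwise the private types of a missing event give $J(a;b,j)\ge\eta^2/4$. With an extra symbol $*$,

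$$\mathrm{TV}\Big(\tfrac\eta2P_a+\big(1-\tfrac\eta2\big)\delta_*,\ \tfrac12(P_b+P_j)\Big)=1-\tfrac\eta2+J(a;b,j).$$

We can simulate both distributions from our samples. So for large $D$, (F2) decides all the triples correctly with probability at least $0.95$.

An event starts at change point $i$ exactly when $J(i;i-1,i-1)>0$. Let $e$ be the event that starts or ends there, and write $\{i-1,i\}=\{a,b\}$ with $e$ active in $a$. Every other event active in $a$ is active in $b$, so $A_e=\{j:J(a;b,j)=0\}$. Every member of the timeline arises in this way. ∎

## IV. A Matching Lower Bound

**Theorem 2.** *For every $s\ge1$ there are $c,\eta_0>0$, depending only on $s$, with the following property. Let $\alpha\le1/10$, $\eta\le\eta_0$, $\omega\in[0,1/2]$ and $5\le n\le cN$. Then every algorithm, even one that is given the change points, returns a wrong timeline with probability greater than $0.4$ on some log satisfying (A1)–(A4).*

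**Remark 3.** The construction uses three kinds of message types. *Light* types carry the difference between two timelines, but agree in their first $r$ moments. *Correction* types, which may be shared, cancel further moments. *Heavy* types hide what remains. Lemmas 3 and 4 below are proved in Appendices C and D.

*Proof.* Constants in this proof depend only on $s$.

**Step 1: Two timelines.** We construct finite sets $V,V'$ of probability vectors in $\mathbb R^{k+1}$, with one vector for each event. Their supports satisfy (A2) and (A3) and give different timelines. We also construct probability measures $\pi$ on $V$ and $\pi'$ on $V'$ such that:

1. $V\cap V'$ contains a vector $z$ with positive entries, and every other vector of $V$ or $V'$ has positive mass under the corresponding measure.
2. $\pi$ and $\pi'$ have equal moments up to degree $r$.
3. $V$ and $V'$ have the same affine hull, and both convex hulls contain a common closed ball $K$ of that affine space, of positive radius.

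For $s\ge2$, take $k=1$ and $v_i=(1-i/d,\ i/d)$ for $0\le i\le d$. Put

$$z=v_2,\qquad V=\{v_i:i\text{ odd}\}\cup\{z\},\qquad V'=\{v_i:i\text{ even}\}.$$

Each set has $s$ events active in episode $0$. In $V$ the event $v_d$ starts, and in $V'$ the event $v_0$ ends. Give $v_i$ mass $2^{-r}\binom di$, under $\pi$ for odd $i$ and under $\pi'$ for even $i$. Property 2 holds because the $d$-th finite difference annihilates polynomials of degree at most $r$. For $K$, take the segment from $v_1$ to $v_2$.

For $s=1$, take $k=4$ and

$$q_0=(1,1,1,1,1),\quad q_1=(0,1,1,1,0),\quad q_2=(0,0,1,1,0),\quad q_3=(0,0,0,1,1).$$

Obtain $V$ and $V'$ by normalizing the vectors in the two lists

$$q_0,\ q_1,\ q_2+q_3,\ q_3\qquad\text{and}\qquad q_0,\ q_1+q_3,\ q_2,\ q_3.$$

In both, three events start in turn and then one ends. The lists disagree on which one ends. Put $z=q_0/5$, and give each vector mass proportional to its sum before normalization. The lists have the same sum, so $\pi$ and $\pi'$ have the same mean. They also have the same span, and the common mean lies in the relative interior of both convex hulls. This gives Property 3.

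**Step 2: Two priors.** Let $\gamma\in(0,1)$ be a small constant. Until it is fixed, the constants $c,C$ do not depend on it.

- **Case 1:** The first term of $N$ is at least the second. Put $L=r$ and $m=\gamma N_0$.
- **Case 2:** Otherwise, put $L=r+\lceil2\log(2+\omega^2N_0)\rceil$ and $m=\gamma\omega^{1/r}M/L$.

In both cases $m\ge c\gamma N$. Define $\kappa$ by $25\kappa\sum_j1/z_j=\log4$, and put

$$\rho=\frac{2m}M,\qquad\Lambda=\kappa L,\qquad R=\frac{\Lambda}{\rho L^2}=\frac{\kappa M}{2mL}.$$

Then $R\ge c/\gamma$ and $\rho/\Lambda\le1/R$. In Case 2, $R^{-r}=(2\gamma/\kappa)^r\omega$.

**Lemma 3.** *If $R$ exceeds a constant depending only on $s$, there is a finitely supported signed measure $\xi$ on $[\rho,\Lambda]\times K$ such that*

$$\int\lambda\,d|\xi|\le C\rho R^{-r},\qquad\int F(\lambda v)\,d\xi(\lambda,v)=\int F(\rho v)\,d(\pi-\pi')(v)$$

*for every polynomial $F$ of degree at most $L$ with $F(0)=0$.*

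In Case 1 we take $\xi=0$, which satisfies both conditions by Property 2. Let $\xi^+,\xi^-$ be the positive and negative parts of $\xi$. Define two laws for a pair $(\lambda,v)$ by

$$\Pi=\tfrac12\delta_\rho\otimes\pi+\tfrac12\xi^-+\tfrac{\rho}{2\Lambda}\delta_{(\Lambda,z)},\qquad\Pi'=\tfrac12\delta_\rho\otimes\pi'+\tfrac12\xi^++\tfrac{\rho}{2\Lambda}\delta_{(\Lambda,z)},$$

with the remaining mass placed at $(0,z)$. For small $\gamma$ the remaining mass is nonnegative, because $|\xi|$ has total mass at most $CR^{-r}$. The three terms give the light, correction and heavy types. By construction, $\lambda v$ has the same moments up to degree $L$ under $\Pi$ and $\Pi'$.

Draw $(\lambda_x,v_x)$ independently for the $M$ types, all from $\Pi$ or all from $\Pi'$. Then observe independent counts $\mathrm{Poi}(\lambda_xv_{x,j})$ for each type $x$ and episode $j$.

**Step 3: The counts do not distinguish the priors.** Let $\Phi_\mu$ be the mass function of a vector of independent Poisson variables with mean vector $\mu$. Define

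$$\|f\|_*^2=\sum_y|f(y)|^2/\Phi_{\Lambda z}(y).$$

**Lemma 4.** *Let $\Psi_\mu(y)$ be the Taylor polynomial of degree $L$ of $\mu\mapsto\Phi_\mu(y)$ at $0$. For $0\le\lambda\le\Lambda$ and every probability vector $v$,*

$$\|\Phi_{\lambda v}-\Psi_{\lambda v}\|_*\le2^{-L}(\lambda/\Lambda)^{L+1}.$$

Let $Q,Q'$ be the laws of the count vector of one type under the two priors. The Taylor polynomials cancel in $Q-Q'$. Since $L\ge r$,

$$\|Q-Q'\|_*\le2^{-L}\Big[(\rho/\Lambda)^{L+1}+\int\frac\lambda\Lambda\,d|\xi|\Big]\le C2^{-L}\frac\rho\Lambda R^{-r}.$$

The heavy types ensure that $Q'\ge\frac\rho{2\Lambda}\Phi_{\Lambda z}$. Using $M\rho=2m$ and $\Lambda\ge\kappa$, we get

$$M\chi^2(Q\,\|\,Q')\le C4^{-L}mR^{-2r}.$$

In Case 1, $mR^{-2r}\le Cm^{2r+1}/M^{2r}=C\gamma^{2r+1}$. In Case 2,

$$mR^{-2r}\le C\gamma^{2r+1}\omega^{2+1/r}M=C\gamma^{2r+1}(\omega^2N_0)^{1+\frac1{2r}}\le C\gamma^{2r+1}4^L.$$

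So in both cases the Kullback–Leibler divergence between the laws of all the counts is at most $C\gamma^{2r+1}$. By Pinsker's inequality, their TV distance is at most $0.01$ for small $\gamma$.

**Step 4: The priors give valid logs.** We treat $\Pi$; the argument for $\Pi'$ is identical. Write $V=\{v^{(e)}\}_e$. Express each $v_x$ as a convex combination $\sum_eb_{xe}v^{(e)}$, using a single term whenever $v_x\in V$. Set

$$Z_e=\sum_x\lambda_xb_{xe},\quad I_j=\sum_eZ_ev^{(e)}_j,\quad p^{(e)}(x)=\frac{\lambda_xb_{xe}}{Z_e},\quad\theta_{ej}=\frac{Z_ev^{(e)}_j}{I_j}.$$

Then $P_j(x)=\lambda_xv_{x,j}/I_j$.

The expected sum of $\lambda_x$ is $m\pi(v^{(e)})$ over the light types of event $e$, and $m$ over the heavy types. Over the correction types it is at most $C\gamma^r\omega m$. The numbers of light types of each event with $\pi(v^{(e)})>0$, and the number of heavy types, are binomial. For fixed $\gamma$ their means tend to infinity with $M$, uniformly in $\omega$, because $m/\Lambda\ge c\gamma N_0/\log M$.

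So for large $M$, by Chebyshev's and Markov's inequalities, the following holds with probability at least $0.98$. The light and heavy sums are within a factor of two of their means, and the correction sum is at most $C\gamma^r\omega m$.

On this event, $cm\le Z_e\le Cm$ and $cm\le I_j\le Cm$ for all $e$ and $j$. Hence every nonzero $\theta_{ej}$ is at least a constant $\eta_0$. Only correction types can be shared, so the overlap is at most $C\gamma^r\omega$, which is at most $\omega$ for small $\gamma$.

Now fix $\gamma$. Choose the constant $c$ of the theorem so small that $5\le n\le cN$ forces $M$ to be large and, on the event above, $I_j\ge4n$.

**Step 5: From counts to a log.** Split $n$ into nearly equal lengths $n_0,\dots,n_k$. Each is at least $n/10$. Put the occurrences counted in episode $j$ in random order and keep the first $n_j$. On the event of Step 4, there are enough occurrences with probability at least $0.99$. Given the parameters and the episode totals, the retained messages are independent with laws $P_j$. They form a log satisfying (A1)–(A4).

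An algorithm with error at most $0.4$ on all such logs would therefore test $\Pi$ against $\Pi'$ with both error probabilities at most $0.43$. By Step 3, these probabilities sum to at least $0.99$, a contradiction. ∎

## V. Conclusions and future work

With the other parameters fixed and $\alpha,\eta$ small, recovering the timeline takes $\Theta(N)$ messages. The nearly linear dependence on $M$ in [1] can be reduced to $M^{2/3}$ for the change points. For the timeline, once signatures may overlap by a fixed amount, it can be reduced only to $M/\log M$.

We have not determined the dependence on $s$, $\alpha$ and $\eta$, and the constant in Lemma 2 comes from a compactness argument. An explicit constant would be a first step toward logs in which the number of episodes grows with $M$.

# Supplementary Material

## Appendix A: Proof of Lemma 1

Let $T_i$ be the Chebyshev polynomials. Put $B=4rL$ and

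$$q(\lambda)=\frac1{L^2}\sum_{a,b=1}^LT_{|a-b|}(1-2\lambda/B),\qquad g(\lambda)=\lambda\big(1-e^{-\lambda/r}q(\lambda)\big)^r.$$

Define $h$ by $e^\lambda g(\lambda)=\sum_yh(y)\lambda^y/y!$, so that $g(\lambda)=\mathbb E\,h(\mathrm{Poi}(\lambda))$. Since $q(0)=1$, the function $g$ vanishes to order at least $r+1$ at zero. Hence $h(y)=0$ for $y<d$.

**Bounds on $g$.** For $\lambda=B\sin^2\vartheta$ with $0<\vartheta\le\pi/2$,

$$q(\lambda)=\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2\in[0,1],\qquad1-q(\lambda)=\frac2{L^2}\sum_{a,b}\sin^2((a-b)\vartheta).$$

If $L\vartheta\le\pi/2$, the second formula gives $1-q(\lambda)\ge cL^2\vartheta^2\ge cL\lambda$. Otherwise $L\sin\vartheta\ge L\sin(\pi/(2L))\ge\sqrt2$, so $q(\lambda)\le1/2$. Since $1-q\le1-e^{-\lambda/r}q\le1$ on $[0,B]$, the bounds on $g$ hold there.

By (F3), for all complex $\lambda$,

$$|q(\lambda)|\le\exp\sqrt{L|\lambda|/r}. \tag{3}$$

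For real $\lambda\ge B$, this gives $|e^{-\lambda/r}q(\lambda)|\le e^{-\lambda/(2r)}\le1/2$. So the bounds on $g$ hold there too.

**Bound on $h$.** We have

$$\sum_y(h(y)-y)\frac{\lambda^y}{y!}=\lambda\sum_{i=1}^r\binom ri(-q(\lambda))^ie^{(1-i/r)\lambda}.$$

Put $\beta=1-1/(2r)$. By (3) and the inequality $\sqrt{rL|\lambda|}\le r^2L/2+|\lambda|/(2r)$, the right side has modulus at most $2^r|\lambda|e^{r^2L/2+\beta|\lambda|}$. For $y\ge1$, apply Cauchy's estimate on $|\lambda|=y/\beta$ and use $y!\le e\sqrt y\,(y/e)^y$. This gives

$$|h(y)-y|\le Ce^{r^2L/2}y^{3/2}\beta^y\le e^{C_0L}.\qquad∎$$

## Appendix B: Proof of Lemma 2

Suppose the lemma is false. After rescaling, there is a sequence of pairs of configurations with different timelines, with all weights at least $1$, whose tensors differ by $o(1)$. Pass to a subsequence along which $k$ and all supports are fixed and all profiles converge. The limits have the same supports, since nonzero entries are at least $\eta$. The weights may diverge.

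Call the profiles of both configurations *atoms*, keeping them distinct even if they coincide. Attach a plus sign to the weights of the first configuration and a minus sign to those of the second. For a polynomial $f$ in $\zeta=(\zeta_0,\dots,\zeta_k)$, let $\sigma(f)$ be the signed weighted sum of its values at the atoms. Then $\sigma(f)\to0$ for every form (homogeneous polynomial) $f$ of degree $d$. Throughout, polynomials may vary along the sequence, provided their degrees and coefficients stay bounded.

*Group $j$* consists of the atoms whose first nonzero entry is in position $j$, and $\sigma_j$ is the corresponding part of $\sigma$. Group $0$ has at most $2s$ atoms by (A3). Every other group has at most one atom from each configuration by (A2). A weighted family $\mu$ is *negligible* if $\mu(f)\to0$ for every polynomial $f$.

An atom is *unmatched* if its support belongs to exactly one of the two timelines. By (A2), no other atom has the same support, so an unmatched atom is at distance at least $\eta$ from all the others.

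Each configuration has an unmatched atom. Indeed, every member of a timeline has a boundary at some change point, and each change point is a boundary of exactly one member of each timeline. So neither timeline can be strictly contained in the other.

**Step 1: Three observations.**

**(a)** *If $\mu$ has at most $q$ atoms and $\mu(f)\to0$ whenever $\deg f<q$, then $\mu$ is negligible.*

We may assume that the atoms are exactly $u^1,\dots,u^q$. Any product $\prod_{a=1}^q(\zeta_{i_a}-u^a_{i_a})$ vanishes on all of them. So on the atoms, each monomial of degree at least $q$ equals a polynomial of lower degree with bounded coefficients. Induction on the degree proves (a).

**(b)** *A negligible group contains no unmatched atom.*

Otherwise, apply it to the product of the squared distances from the other atoms of the group. The result stays bounded away from zero.

**(c)** *Let $\ell$ be the constant $1$ or a linear form, with $q=d-\deg\ell\ge2$. Suppose that $\sigma_0(\ell f)\to0$ for all forms $f$ of degree $q$. Then the reweighted family $\ell\sigma_j$ is negligible for every $j\ge1$.*

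Use induction on $j$, and apply $\sigma$ to $\ell\,\zeta_j^{q-1}\zeta_i$. Earlier groups contribute $o(1)$, later groups contribute zero, and $\zeta_j=1$ on group $j$. Hence $\sigma_j(\ell\zeta_i)\to0$ for all $i$. The choice $i=j$ gives $\sigma_j(\ell)\to0$. Now apply (a) with two atoms.

**Step 2: Group $0$ is asymptotically collinear.** Forms divisible by $\zeta_0$ vanish outside group $0$, and $\zeta_0=1$ on group $0$. Therefore

$$\sigma_0(f)\to0\quad\text{whenever }\deg f\le d-1. \tag{4}$$

If $\sigma_0$ were negligible, then (c) with $\ell=1$ and (b) would exclude all unmatched atoms. So $\sigma_0$ is not negligible, and by (a) it has more than $d$ atoms. This is already a contradiction when $s=1$.

Thus $s\ge2$, the number $d=2s-1\ge3$ is odd, and group $0$ has exactly $d+1$ atoms $u^0,\dots,u^d$. Let $c_0,\dots,c_d$ be their signed weights. By (a) again, the tensor $S=\sum_ac_a(u^a)^{\otimes d}$ does not tend to zero. Pass to a subsequence along which $\|S\|$ is bounded away from zero.

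Apply $\sigma_0$ to the entries of $\bigotimes_{b\ne a}(\zeta-u^b)$. By (4), for every $a$,

$$S=c_a\bigotimes_{b\ne a}(u^a-u^b)+o(1). \tag{5}$$

The differences are eventually nonzero, and we may assume that their directions converge. Then $S/\|S\|$ converges to a symmetric tensor of rank one. All factors of such a tensor are parallel. Since $d$ is odd, there is a unit vector $w$ such that

$$S/\|S\|\to w^{\otimes d},$$

and every difference $u^a-u^b$ has limiting direction $\pm w$.

**Step 3: Only one later group is not negligible.** Take any fixed linear form that vanishes at $w$. By orthogonal projection, it is a limit of forms $\ell$ that vanish at $u^0-u^1$. Contracting (5), for $a=0$, with $\ell$ verifies the hypothesis of (c). Hence

$$\ell\sigma_j\text{ is negligible for all }j\ge1. \tag{6}$$

Suppose that no atom of a nonempty group $j\ge1$ converges to a multiple of $w$. We can then choose $\ell$ so that its values $\ell_1,\ell_2$ at the atoms of this group stay away from zero. (Take $\ell_1=\ell_2$ if there is one atom.) On these atoms, $1/\ell$ equals the polynomial $(\ell_1+\ell_2-\ell)/(\ell_1\ell_2)$. By (6), $\sigma_j$ is negligible.

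Since $S\not\to0$, some group $j^*\ge1$ is not negligible. It has an atom that converges to a multiple of $w$. So $j^*$ is the position of the first nonzero entry of $w$, and it is unique. Moreover, $w$ or $-w$ has nonnegative entries. Exchanging the configurations replaces $w$ by $-w$, so we may assume that $w\ge0$.

**Step 4: The contradiction.** Let $u$ be an unmatched atom of the first configuration. By (b), it lies in group $j^*$ or in group $0$.

*Case 1: $u$ lies in group $j^*$.* The tensor of this group is $-S+o(1)$. Its entry $(j^*,\dots,j^*)$ is the total signed weight of the group, and is eventually negative. So the group also contains an atom $u'$ of the second configuration.

The supports of $u$ and $u'$ differ, so at least one of their limits is not a multiple of $w$. Choose $\ell$ in (6) to stay away from zero at that atom, and apply $\ell\sigma_{j^*}$ to the squared distance from the other atom. The result stays away from zero, which contradicts (6).

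*Case 2: $u=u^a$ lies in group $0$.* Then $c_a>0$. Denote limits by bars. For $b\ne a$, write $\bar u^a-\bar u^b=y_bw$, where $y_b\ne0$ because $u^a$ is unmatched. By (5), $\prod_{b\ne a}y_b>0$. The number of factors is odd, so $y=\max_by_b$ is positive.

The vector $v=\bar u^a-yw$ is the limit of an atom, so it is nonnegative. We have

$$\bar u^a=v+yw,\qquad\bar u^b=v+(y-y_b)w.$$

If some $y_b$ were smaller than $y$, then $u^b$ and $u^a$ would have the same support, which is impossible. So all $d\ge3$ atoms $u^b$ with $b\ne a$ have the support of $v$. This support is contained in that of $u^a$, so it omits some episode. Two of these atoms belong to the same configuration, and they start or end at the same change point. This contradicts (A2). ∎

## Appendix C: Proof of Lemma 3

Let $F=F_1+\dots+F_L$, with $F_i$ homogeneous of degree $i$. Suppose that $|F(\lambda v)|\le\lambda$ on $[\rho,\Lambda]\times K$.

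Fix $v\in K$. The polynomial $F(\lambda v)/\lambda$ in $\lambda$ is bounded by $1$ on $[\rho,\Lambda]$. If $R\ge2$ and $|\lambda|\le R\rho=\Lambda/L^2$, then $|\lambda-\rho|/(\Lambda-\rho)\le4/L^2$. By (F3), the polynomial is bounded by $e^4$ on this disc. Cauchy's estimate gives

$$|F_i(v)|\le e^4(R\rho)^{1-i}\qquad(v\in K).$$

Next apply (F3) along the lines from the center of $K$ to the points of $V\cup V'$. The same bound follows at these points with an extra factor $A^i$, where $A\ge1$ depends only on $s$. The terms with $i\le r$ cancel under $\pi-\pi'$. So for $R\ge2A$,

$$\Big|\int F(\rho v)\,d(\pi-\pi')\Big|\le2e^4\rho\sum_{i>r}A^iR^{1-i}\le C\rho R^{-r}.$$

Thus the map sending the function $F(\lambda v)/\lambda$ to $\int F(\rho v)\,d(\pi-\pi')$ is a well-defined linear functional on a subspace of the continuous functions on $[\rho,\Lambda]\times K$. Its norm is at most $C\rho R^{-r}$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\xi_0$ with at most this total variation. Put $d\xi=d\xi_0/\lambda$.

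Only finitely many integrals need to be preserved. So Carathéodory's theorem, applied to $\xi^+$ and $\xi^-$ separately, lets us take $\xi$ finitely supported. ∎

## Appendix D: Proof of Lemma 4

For complex $\mu$ and real $a>0$,

$$\sum_{y\ge0}\frac{|e^{-\mu}\mu^y/y!|^2}{e^{-a}a^y/y!}=\exp\big(|\mu-a|^2/a\big).$$

Multiplying over the episodes, we obtain for complex $\lambda$ with $|\lambda|\le4\Lambda$ that

$$\|\Phi_{\lambda v}\|_*^2=\exp\sum_j\frac{|\lambda v_j-\Lambda z_j|^2}{\Lambda z_j}\le\exp\Big(25\Lambda\sum_j\frac1{z_j}\Big)=4^L.$$

By Cauchy's formula and Minkowski's inequality, the coefficient of $\lambda^i$ in $\Phi_{\lambda v}$ has norm at most $2^L(4\Lambda)^{-i}$. The terms with $i\le L$ sum to $\Psi_{\lambda v}$. For $0\le\lambda\le\Lambda$, the remaining terms have total norm at most

$$2^L\sum_{i>L}\Big(\frac\lambda{4\Lambda}\Big)^i\le2^{-L}(\lambda/\Lambda)^{L+1}.\qquad∎$$
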